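\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\title{\textbf{The Regret--Risk Frontier\\ in Stable Policy Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The welfare of a learned policy depends on which experimental sample was drawn. Barnhard, Opocher, and Singh (2026) control this sampling risk through algorithmic stability, and they find the best subsample size for policy-vote bagging. We ask how little sampling risk any algorithm can incur at a given expected regret. We first sharpen their stability theorem, under the same hypotheses, to a variance bound of optimal order. We then propose two procedures that improve their bagging rate by a power of the sample size when risk aversion is substantial. One clips the vote share. The other debiases the welfare of each vote. A lower bound over all algorithms shows that these procedures trace out the minimax frontier for every learning rate and margin exponent, with logarithmic gaps in two boundary regimes. The frontier changes form when the mean-squared error of the base learner is of order $n^{-1/2}$.
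\end{abstract}

\section{Introduction}

A policymaker who acts on a single experiment receives one draw from the sampling distribution of welfare. The mean of that distribution is the usual object of statistical treatment choice. Its spread matters as well when the policy cannot easily be revised. A researcher who chooses an algorithm in advance therefore needs to know which combinations of mean and spread are feasible.

\citet{bos}, henceforth BOS, approach this problem through stability. Their main theorem bounds welfare variance by $n\beta_n^2/4$, with a corresponding tail bound, where $\beta_n$ is the largest effect of one unit on welfare. They obtain stable algorithms by averaging treatment votes across subsamples, and they determine the optimal subsample size when only a learning rate is known. For the comparison with all algorithms they give a partial answer, which covers the parametric case and bounds expected regret alone.

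Our main contribution is to determine the frontier between expected regret and welfare variance over all algorithms. Suppose that a base learner estimates treatment effects from $m$ units with mean-squared error $m^{-\alpha}$, and that the margin exponent is $\kappa$. Put $a=\alpha(\kappa+1)/(\kappa+2)$. For regret $r$ between $n^{-a}$ and a small constant, the least worst-case variance has order
\[
\frac{r^{2-1/a}}{n}\quad\text{if }\alpha\le\tfrac12,
\qquad\qquad
\frac{n^{-2\alpha}}{r^{2/(\kappa+1)}}+n^{-\frac{2(1+\alpha\kappa)}{\kappa+2}}\quad\text{if }\alpha>\tfrac12 .
\]
The second case assumes a known propensity score and bounded conditional second moments. The bounds match up to constants, except for a factor $\log^2n$ at $\alpha=1/2$ and on the last term.

Our second contribution is a set of stronger stability guarantees. Under the hypotheses of the BOS theorem, we show that small expected regret improves both of its conclusions, and we find the exact order of the best variance bound. To reach the frontier we also change the algorithm. For bagging, the BOS theorem gives variance and tail bounds on the scale $m^2T^2/n$, where $T$ is the range of welfare. Clipping the vote share reduces the scale to $mr_m^2/n$, where $r_m$ is the regret of one vote. Like their theorem, this result needs only integrable outcomes. A debiased vote does better still when the base learner is accurate.

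\subsection{Related work}

The expected-regret approach to treatment choice is due to \citet{manski}. \citet{mt} and \citet{klq} study criteria that also penalize variation across samples. Our model, criterion, and class of learners come from BOS, which is the closest work. \citet{br1,br2} study the tail risk of data-driven decisions and find minimax rates for the newsvendor. Their criterion pools the sample with the future outcome and does not involve a black-box learner.

Stability as a tool for statistical guarantees is developed by \citet{be} and, for bagging, by \citet{sbw}. \citet{clb} give minimax bounds for estimation under stability constraints. Our lower bound constrains the variance itself, so it also covers unstable algorithms. Our refinement of the BOS theorem uses the entropy method \citep{blm} and the familiar passage from a logarithmic Sobolev inequality to estimates on small sets.

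Both procedures adapt known ideas. A majority errs only when several voters err together, which underlies the work of \citet{ahlz} and \citet{rz}, and the median device of \citet{ny}. \citet{qian} use voting to improve tails, and \citet{df} use a soft majority for private prediction. Orthogonal corrections are standard in semiparametric inference \citep{dml}. \citet{wcas} apply them to a smoothed optimal policy value, and \citet{bzrk} debias a policy to improve its regret. We use such a correction to make the actual welfare of the deployed policy nearly deterministic.

The lower bound combines sign mixtures, as in structure-agnostic estimation \citep{bkw}, with change-of-mean inequalities, as in bias--variance lower bounds \citep{dsh}. The added difficulty is that one base learner must be accurate at every sample size, because an algorithm may retrain it on subsamples. We handle this with a hierarchy that is refreshed like a binary counter, a schedule familiar from data structures \citep{bs}.

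Section~\ref{sec:setting} sets out the problem. Section~\ref{sec:stability} sharpens the stability theorem. Section~\ref{sec:methods} presents the procedures, Section~\ref{sec:optimal} proves them optimal, and Section~\ref{sec:discussion} lists what remains open. The proofs are in Appendices~\ref{app:stability}--\ref{app:optimal}.

\section{Regret and sampling risk}\label{sec:setting}

We describe the experiment and then record the guarantees that serve as our benchmark.

\subsection{Data and criterion}

A unit has covariates $X$ and potential outcomes $Y(0),Y(1)$. Let $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$ and $T=\E|\tau(X)|$. A policy $G$ assigns a treatment probability to each covariate value. Its welfare is $W(G)=\E Y(0)+\E\{\tau(X)G(X)\}$. The oracle $G^\star=\1\{\tau\ge0\}$ has welfare $W^\star$.

The sample $S$ consists of $n$ i.i.d.\ units $S_i=(X_i,D_i,Y_i)$ with $Y_i=Y_i(D_i)$. An algorithm $A$ maps $S$ measurably to a policy. Its realized regret is
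\[
L_A=W^\star-W\{A(S)\}=\E_X\bigl\{|\tau(X)|\,|A(S)(X)-G^\star(X)|\bigr\}\in[0,T],
\]
where $\E_X$ integrates over a fresh covariate. For $\rho\ge0$, expected regret, welfare variance, and risk-aware regret are
\[
R(A)=\E L_A,\qquad V(A)=\V(L_A),\qquad R_{\RA}(A)=R(A)+\rho V(A).
\]

\begin{assumption}[Conditions of BOS]\label{ass:bos}
(i) Both potential outcomes are integrable. (ii) Given $X$, treatment is independent of the potential outcomes, and $e(x)=\Pp(D=1\mid X=x)$ is bounded away from zero and one. (iii) For some $\kappa>0$, we have $\Pp\{0<|\tau(X)|\le t\}\le C_\tau t^\kappa$ for all $t>0$.
\end{assumption}

\begin{assumption}[Second moments]\label{ass:noise}
The function $e$ is known, and the score $\widetilde Y=DY/e(X)-(1-D)Y/\{1-e(X)\}$ satisfies $\E(\widetilde Y^2\mid X)\le M^2$.
\end{assumption}

Randomization gives $\E(\widetilde Y\mid X)=\tau(X)$. Of our two procedures, only the debiased one uses Assumption~\ref{ass:noise}.

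A base learner is a sequence of symmetric maps from $m$ units to an estimate $\widehat\tau_m$. Its error is $Q_m=\E\,\E_X\{\widehat\tau_m(X)-\tau(X)\}^2$, and its vote is $\1\{\widehat\tau_m\ge0\}$. A wrong vote requires $|\widehat\tau_m-\tau|\ge|\tau|$. Splitting at $|\tau|=t$ thus bounds the expected regret $r_m$ of the vote by $C_\tau t^{\kappa+1}+Q_m/t$. This gives the standard comparison inequality \citep{at}
\begin{equation}\label{eq:comparison}
r_m\le(C_\tau+1)\,Q_m^{(\kappa+1)/(\kappa+2)}.
\end{equation}
In rate statements we assume $Q_m\le C_Qm^{-\alpha}$ for all $m$, with $\alpha\in(0,1]$, and we write $a=\alpha(\kappa+1)/(\kappa+2)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants depending only on $\alpha,\kappa,C_\tau,C_Q,M$.

\subsection{Existing guarantees}

Let $\beta_n(A)$ be the largest change in $W\{A(S)\}$ caused by replacing one unit of any sample. Theorem~1 of BOS states that
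\begin{equation}\label{eq:bos1}
V(A)\le\frac{n\beta_n(A)^2}{4},\qquad
\Pp\{L_A\ge R(A)+t\}\le\exp\Bigl\{-\frac{2t^2}{n\beta_n(A)^2}\Bigr\}.
\end{equation}
Their policy-vote bagging algorithm $A_m$ averages the votes of all subsamples of size $m$. It satisfies $\beta_n(A_m)\le mT/n$, and their Theorem~2 gives
\begin{equation}\label{eq:bos2}
R_{\RA}(A_m)\lesssim Q_m^{(\kappa+1)/(\kappa+2)}+\rho\,\frac mn\,Q_m .
\end{equation}
For $\rho\le n$, the best bag size yields the rate
\begin{equation}\label{eq:bos3}
n^{-a}+(\rho/n)^{a/(1+a-\alpha)}.
\end{equation}
Their Theorem~3 shows that no choice of $m$ improves this rate in the worst case. The example in that theorem satisfies Assumption~\ref{ass:noise} with $M=1$, so the added assumption does not help policy-vote bagging.

\section{The reach of one-unit stability}\label{sec:stability}

The bounds in \eqref{eq:bos1} do not use the fact that regret is nonnegative. Our first result extracts the full value of that fact for the variance.

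\begin{theorem}[Sharp stability bound]\label{thm:stability}
Let $\beta,r>0$ satisfy $\ell:=\log(\sqrt n\,\beta/r)\ge1$, and put $w=\beta(1+\sqrt{n/\ell})$. If Assumption~\ref{ass:bos}(i) holds, $\beta_n(A)\le\beta$, and $R(A)\le r$, then
\[
R_{\RA}(A)\le R(A)+\rho\min\Bigl\{\frac{n\beta^2}{4},\,6rw\Bigr\},
\]
and $\Pp\{L_A>(4j+1)w\}\le4^{-j}r/w$ for every integer $j\ge0$. Conversely, for all such $n,\beta,r$, some population and algorithm satisfy these hypotheses and have $V(A)\ge c_0rw$, where $c_0>0$ is universal.
\end{theorem}

The theorem improves the order of the variance bound in \eqref{eq:bos1} exactly when $r=o(\sqrt n\,\beta)$. For $r\ge\sqrt n\,\beta/\ee$, the converse at $\ell=1$ shows that $n\beta^2$ is already the right order. Any further improvement must use more about the algorithm than $n$, $\beta_n$, and $R$.

\section{Two proposals}\label{sec:methods}

Policy-vote bagging is exposed to two kinds of variation. A few bags may be badly wrong about people with large treatment effects. In addition, small estimation errors move welfare through people near the treatment threshold. Clipping removes the first kind, and debiasing also reduces the second.

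\subsection{Clipped bagging}

Let $B$ be any symmetric algorithm on $m$ units, such as the vote of a base learner. Let $\overline G$ be the average of its policies over all subsamples of size $m$. Clipped bagging deploys
\[
A_m^{\mathrm{cl}}(S)(x)=g\{\overline G(x)\},\qquad g(v)=\min\{1,(2v-\tfrac12)_+\}.
\]
A majority of three quarters is therefore followed outright, and a closer vote gives a fractional assignment. Since $g$ is $2$-Lipschitz, $\beta_n(A_m^{\mathrm{cl}})\le2mT/n$.

\begin{theorem}[Sampling risk on the scale of regret]\label{thm:clip}
Suppose Assumption~\ref{ass:bos}(i) holds, $B$ has expected regret at most $r_m>0$, and $k=\lfloor n/m\rfloor\ge8$. Then $A=A_m^{\mathrm{cl}}$ satisfies
\[
R(A)\le\tfrac43r_m,\qquad R_{\RA}(A)\le R(A)+\rho\,\frac{968\,r_m^2}{k},
\]
and
\[
\Pp\{L_A\ge R(A)+t\}\le
\begin{cases}
\exp\{2-kt^2/(120r_m)^2\},&0<t\le60r_m,\\
(22r_m/t)^{k/4},&t>60r_m.
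\end{cases}
\]
The same bounds hold when $\overline G$ averages only $k$ disjoint subsamples.
\end{theorem}

The variance scale $mr_m^2/n$ is smaller than the scale $m^2T^2/n$ from \eqref{eq:bos1} by the factor $m(T/r_m)^2$. Under the margin condition, \eqref{eq:comparison} also replaces $Q_m$ in the variance term of \eqref{eq:bos2} by $Q_m^{2(\kappa+1)/(\kappa+2)}$. This exponent exceeds one for every $\kappa>0$.

\subsection{Debiased bagging}

The second procedure estimates the first-order effect of estimation error on welfare and adjusts the policy to cancel it. Fix an odd, nondecreasing $C^2$ function $s$ that equals zero on $[-1,1]$ and one on $[2,\infty)$. Choose a width $c\in(0,1]$ and put $b=c^{\kappa+1}$. Form $k=\lfloor n/(6m)\rfloor$ disjoint bags, each made of six blocks of $m$ units. Each bag votes as follows.
\begin{enumerate}
\item Fit the base learner on each of blocks 1--3, and let $\widetilde\tau$ be the pointwise median. Set $h=s(\widetilde\tau/c)$ and $\omega=(\widetilde\tau/c)\,s'(\widetilde\tau/c)$.
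\item Let $\widehat J$ be the median of the averages of $h(X_i)\widetilde Y_i$ on blocks 4--6. Let $\widehat\Gamma$ be the average of $\omega(X_i)\{\widetilde Y_i-\widetilde\tau(X_i)\}$ on block 4, projected onto $[-b,b]$.
\item Put $u=2b-\widehat\Gamma$ and $\lambda=1-u/\max(\widehat J,u)$. The vote is the policy $(1+\lambda h)/2$.
\end{enumerate}
Debiased bagging, $A_{m,c}^{\mathrm{db}}$, averages the $k$ votes. The factor $\lambda\in[0,1]$ holds back a small reserve of welfare. Part of the reserve is released when the fit appears unlucky, and more is withheld when it appears lucky.

\begin{theorem}[Second-order sampling risk]\label{thm:debias}
Suppose Assumptions~\ref{ass:bos} and~\ref{ass:noise} hold, $m\le n/6$, and $m^{-1/(\kappa+2)}\le c\le1$. Then $A=A_{m,c}^{\mathrm{db}}$ satisfies
\[
R(A)\lesssim c^{\kappa+1}+\frac{Q_m}{c},\qquad
V(A)\lesssim\frac mn\,\frac{Q_m^2}{c^2}+\frac{c^\kappa}{n}.
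\]
Moreover, $\Pp\{L_A\ge R(A)+t\}\le\exp[-t^2/\{2V(A)+2Tt/(3k)\}]$ for $t>0$.
\end{theorem}

The variance now depends on the square of the mean-squared error. The width $c$ also lets the researcher lower sampling risk while keeping the bags large.

\section{Lower bounds and the frontier}\label{sec:optimal}

Can another algorithm do better? We first answer for the pair of regret and variance, and then for risk-aware regret.

\subsection{Main result}

Fix $\alpha\in(0,1]$, $\kappa>0$, $C_\tau\ge1$, $M\ge1$, and $C_Q\ge7$. A \emph{design} $\mathcal D$ consists of a covariate space, a propensity score, and a base learner. Let $\mathcal P(\mathcal D)$ contain the populations for which Assumptions~\ref{ass:bos} and~\ref{ass:noise} hold and $Q_m\le C_Qm^{-\alpha}$ for all $m\ge1$. This is the high-level class of BOS with second moments added. An algorithm may depend on $\mathcal D$ in any way and may be randomized. Write $\overline R(A)$ and $\overline V(A)$ for the suprema of $R(A)$ and $V(A)$ over $\mathcal P(\mathcal D)$. Define
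\[
v_n(r)=\begin{cases}r^{2-1/a}/n,&\alpha\le1/2,\\ n^{-2\alpha}r^{-2/(\kappa+1)},&\alpha>1/2,\end{cases}
\qquad
f_n=\begin{cases}0,&\alpha\le1/2,\\ n^{-2(1+\alpha\kappa)/(\kappa+2)},&\alpha>1/2.\end{cases}
\]

\begin{theorem}[The regret--risk frontier]\label{thm:frontier}
Let $n\ge8$ and $r_0=8^{-\kappa}/128$.
\begin{enumerate}[label=(\roman*)]
\item For every design and every $r\in[n^{-a},1]$, some algorithm has
\[
\overline R(A)\lesssim r,\qquad \overline V(A)\lesssim v_n(r)+f_n .
\]
Clipped bagging achieves this if $\alpha\le1/2$, and debiased bagging if $\alpha>1/2$.
\item There is one design, independent of $n$ and $r$, in which every algorithm has $\overline R(A)\gtrsim n^{-a}$. In that design, $\overline R(A)\le r$ with $r\in[n^{-a},r_0]$ implies
\[
\overline V(A)\gtrsim
\begin{cases}v_n(r)+f_n/\log^2n,&\alpha\ne1/2,\\ v_n(r)/\log^2n,&\alpha=1/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

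For slow learners, the optimal way to reduce risk is to shrink the bags. For fast learners, it is to keep $m\asymp n$ and widen the smoothing. The dividing line is the root-mean-squared error $n^{-1/4}$ known from debiased inference. The term $f_n$ is a floor. Up to the logarithm, no algorithm with worst-case regret below the constant $r_0$ can go under it.

The lower bound builds a population in many small stages. Each stage adds treatment effects that are nearly undetectable, and then makes them gradually easier to learn. An algorithm with low variance can raise its expected welfare only slightly at each step. It therefore falls behind the oracle.

\subsection{Minimax risk-aware regret}

Let $\mathfrak R_n(\rho)=\sup_{\mathcal D}\inf_A\sup_{\mathcal P(\mathcal D)}R_{\RA}(A)$, and define
\[
\Psi_n(\rho)=\begin{cases}
\min\{1,\;n^{-a}+(\rho/n)^{a/(1-a)}\},&\alpha\le1/2,\\[2pt]
\min\{1,\;n^{-a}+(\rho n^{-2\alpha})^{(\kappa+1)/(\kappa+3)}+\rho f_n\},&\alpha>1/2.
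\end{cases}
\]

\begin{corollary}[Minimax rate]\label{cor:minimax}
For all $n\ge8$ and $\rho\ge0$,
\[
\Psi_n(\rho)/\log^2n\lesssim\mathfrak R_n(\rho)\lesssim\Psi_n(\rho).
\]
The logarithm can be removed if $\alpha<1/2$, or if $\alpha>1/2$ and $\rho\le n^{(\kappa+3-2\alpha)/(\kappa+2)}$.
\end{corollary}

Risk aversion has no effect on the optimal rate until $\rho$ reaches $n^a$. Under policy-vote bagging it has an effect from $n^{a/(\kappa+1)}$ onward. For $\rho=n^\gamma$ with $a/(\kappa+1)<\gamma<1$, the minimax rate is smaller than \eqref{eq:bos3} by a power of $n$. Indeed, the exponent in \eqref{eq:bos3} falls linearly from $a$ to zero on this interval. Ours is concave in $\gamma$, equals $a$ up to $\gamma=a$, and is nonnegative at $\gamma=1$.

\begin{example}[A fast nonparametric learner]
Let $\alpha=3/4$, $\kappa=1$, and $\rho=n^{3/4}$. Optimally tuned policy-vote bagging has worst-case risk-aware regret of order $n^{-1/6}$. Clipping guarantees $n^{-1/4}$. Debiasing attains the minimax order $n^{-3/8}$.
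\end{example}

\begin{remark}[Without second moments]
Clipping does not use Assumption~\ref{ass:noise}, and lower bounds persist when the class is enlarged. For $\alpha<1/2$ and $\rho\le n$, the rate $\Psi_n(\rho)$ is therefore minimax over the original class of BOS.
\end{remark}

\section{Discussion}\label{sec:discussion}

A learning rate and a margin exponent determine the worst-case tradeoff between regret and sampling risk. Two modifications of bagging attain it. Optimality here is over the worst base learner, as in the sharpness theorem of BOS, and a particular smoothness class may allow faster rates. The debiased procedure also gives up welfare in favorable samples. The mean--variance criterion can reward this, although a criterion that respects stochastic dominance would not.

Three questions remain open. We have not closed the logarithmic gaps at $\alpha=1/2$ and at the variance floor. We have not found the frontier for $\alpha>1/2$ without second moments. Finally, our tuning uses $\alpha$ and $\kappa$, and a data-driven choice would be useful in practice.

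\appendix

\section{Proofs for Section~\ref{sec:stability}}\label{app:stability}

For bounded $F\ge0$, let $\Ent(F)=\E(F\log F)-\E F\log\E F$. We use two facts from \citet[Chapter~4]{blm}. First, $\Ent(F)=\inf_{z>0}\E\{F\log(F/z)-F+z\}$. Second, for a function of independent variables, $\Ent(F)\le\sum_i\E\Ent_i(F)$, where $\Ent_i$ holds all variables except the $i$th fixed.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Write $L=L_A$, $P(t)=\Pp(L>t)$, and $t_0=\beta\sqrt{n/\ell}$, so that $w=\beta+t_0$.
\begin{enumerate}[leftmargin=*]
\item \emph{An entropy bound.} Fix $t>0$ and let $H=(L-t-\beta)_+$. Hold every unit except $S_i$ fixed. If $L\le t$ for some value of $S_i$, then $H$ vanishes for all values. Otherwise $L>t$ for all values, and $H$ lies within $\beta$ of its supremum $\overline H$.

For $y\in[0,1]$ we have $y^2\log y^2-y^2+1\le2(1-y)^2$. Indeed, the right side minus the left has second derivative $-4\log y\ge0$, and it vanishes with its first derivative at one. Taking $z=\overline H^2$ gives $\Ent_i(H^2)\le2\beta^2$, which is trivial if $\overline H=0$. Summing over $i$ gives $\Ent(H^2)\le2n\beta^2P(t)$.

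\item \emph{Small sets.} Since $H$ vanishes off $\{L>t\}$, Jensen's inequality gives $\Ent(H^2)\ge\E(H^2)\log\{1/P(t)\}$ when $P(t)>0$. For $t\ge t_0$, Markov's inequality gives $P(t)\le r/t_0=\sqrt\ell\,\ee^{-\ell}\le\ee^{-\ell/2}$. Hence
\begin{equation}\label{eq:small}
\E(L-t-\beta)_+^2\le4t_0^2P(t)\qquad(t\ge t_0).
\end{equation}

\item \emph{The upper bounds.} We have $L^2\le2wL+(L-w)_+^2$. By \eqref{eq:small} at $t=t_0$, it follows that $\E L^2\le2wr+4t_0r\le6rw$. The bound $n\beta^2/4$ is \eqref{eq:bos1}. Markov's inequality and \eqref{eq:small} also give $P(t+4w)\le P(t)/4$ for $t\ge t_0$. Iterating from $P(w)\le r/w$ proves the tail bound.

\item \emph{The converse for small $n/\ell$.} Take $Y(0)=0$, $Y(1)=n\beta$, $X$ uniform on $[0,1]$, and $e=1/2$. Any statistic $L\in[0,n\beta]$ is the regret of the policy $1-L/(n\beta)$. Let $y=\sqrt{n/\ell}$. If $y\le100$, then $w\le101\beta$ and $r=y\sqrt\ell\,\ee^{-\ell}\beta\le100\beta$. The statistic $L=\beta\1\{X_1\le r/(200\beta)\}$ meets the hypotheses and has variance at least $r\beta/400$.

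\item \emph{The converse for large $n/\ell$.} Suppose $y>100$, and let $Z=\sum_iD_i$. H\"older's inequality with the second and fourth moments gives $\E(Z-n/2)_+\ge\sqrt n/7$. Since $r/3\le\sqrt n\,\beta/8$, there is $z\ge n/2$ for which $L=\beta(Z-z)_+$ has mean $r/3$. This statistic meets the hypotheses.

Hoeffding's inequality gives $\E(Z-z)_+\le\sqrt n\exp\{-2(z-n/2)^2/n\}$, so $z\le n/2+2n/y$. Let $\nu=\lceil y\rceil\le2y\le2n/y$. For integers $0\le i\le z+2\nu$,
\[
\frac{\Pp(Z=i+1)}{\Pp(Z=i)}=\frac{n-i}{i+1}\ge\frac{1-12/y}{1+14/y}\ge1-\frac{26}{y}.
\]
Thus $\Pp(Z=i+\nu)\ge c_1\Pp(Z=i)$ for $z<i\le z+\nu$, with $c_1>0$ universal. It follows that $\E(L\1\{L>\beta\nu\})\ge c_1\E(L\1\{L\le\beta\nu\})$, and so $\E L^2\ge c_1\beta\nu r/\{3(1+c_1)\}$. Finally, $\Pp(L>0)\le1/2$ implies $\V(L)\ge\E L^2/2$ by Cauchy--Schwarz, and $\beta\nu\ge w/2$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs for Section~\ref{sec:methods}}\label{app:methods}

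\subsection{Clipped bagging}

We use the following result of \citet[Section~5]{hoeffding}. The moment generating function of a $U$-statistic of order $m$ in $n$ i.i.d.\ variables is at most that of the mean of $\lfloor n/m\rfloor$ independent copies of its kernel. Below, $\|\cdot\|_q$ is the $L_q$ norm over the sample.

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Let $\mu(\mathrm dx)=|\tau(x)|P_X(\mathrm dx)$, $U_x=|\overline G(x)-G^\star(x)|$, and $p_x=\E U_x$. Then $U_x$ is a $U$-statistic with kernel in $[0,1]$, and $\int p_x\dd\mu\le r_m$.
\begin{enumerate}[leftmargin=*]
\item \emph{Expected regret.} Since $g(1-v)=1-g(v)$, we have $L_A=\int g(U_x)\dd\mu$. The inequality $g(v)\le4v/3$ gives $R(A)\le4r_m/3$.

\item \emph{Concentration relative to the error probability.} We claim that
\begin{equation}\label{eq:pointwise}
\|g(U_x)-g(p_x)\|_q\le22\,p_x\sqrt{q/k}\qquad(2\le q\le k/4).
\end{equation}
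Suppose first that $p_x\ge1/22$. Hoeffding's result and lemma give $\E\ee^{z(U_x-p_x)}\le\ee^{z^2/(8k)}$ for all real $z$. Apply $|y|^q\le\{q/(\ee z)\}^q(\ee^{zy}+\ee^{-zy})$ with $z=2\sqrt{qk}$. This yields $\E|U_x-p_x|^q\le2\{q/(4\ee k)\}^{q/2}$, so $\|U_x-p_x\|_q\le\frac12\sqrt{q/k}$. Since $g$ is $2$-Lipschitz, \eqref{eq:pointwise} follows.

Suppose next that $0<p_x<1/22$, so $g(p_x)=0$. We also have $\E\ee^{zkU_x}\le\exp\{kp_x(\ee^z-1)\}$. Taking $\ee^z=1/(4p_x)$ gives $\Pp(U_x\ge1/4)\le(4\ee p_x)^{k/4}$. Put $y=k/(4q)\ge1$. Since $4\ee p_x\le11p_x\le1/2$ and $2^{y-1}\ge\sqrt y$,
\[
\|g(U_x)\|_q\le(4\ee p_x)^y\le11p_x2^{1-y}\le22\,p_x\sqrt{q/k}.
\]
The case $p_x=0$ is immediate.

\item \emph{Welfare.} Let $L_0=\int g(p_x)\dd\mu$, which is not random. Minkowski's inequality and \eqref{eq:pointwise} give $\|L_A-L_0\|_q\le22r_m\sqrt{q/k}$. The case $q=2$ is the variance bound.

Centering at the mean gives $\|L_A-R(A)\|_q\le44r_m\sqrt{q/k}$. For $t\le60r_m$, apply Markov's inequality with $q=kt^2/(120r_m)^2$ and note that $44/120<1/\ee$. If this $q$ is below two, the stated bound exceeds one. For larger $t$, take $q=k/4$. Both exponential moment bounds hold directly for $k$ disjoint subsamples, so that case is covered too.\qedhere
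\end{enumerate}
\end{proof}

\subsection{Debiased bagging}

\begin{lemma}[Median of three]\label{lem:median}
If $Z_1,Z_2,Z_3$ are independent and $\E Z_i^2\le v$, then their median $Z$ satisfies $\E Z^4\le3v^2$.
\end{lemma}

\begin{proof}
At least two of the $|Z_i|$ are as large as $|Z|$, so $Z^4\le\sum_{i<j}Z_i^2Z_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debias}]
Consider one bag, and let $\E_1$ condition on its first three blocks. Put $\Delta=\widetilde\tau-\tau$ and
\[
\eta=\E_X(\Delta^2)/c,\quad J=\E_X(\tau h),\quad
\Gamma=\E_X\{\omega(\tau-\widetilde\tau)\},\quad\theta=\E_X\{\tau s(\tau/c)\}.
\]
The regret of the vote is $(T-\lambda J)/2$. We show that $\lambda J$ is close to the constant $(\theta-2b)_+$. The condition on $c$ says that $1/(cm)\le b$.
\begin{enumerate}[leftmargin=*]
\item \emph{The median fit.} Apply Lemma~\ref{lem:median} at each $x$, and then Minkowski's inequality. This gives $\|\E_X\Delta^2\|_2\le\sqrt3\,Q_m$, or $\E\eta^2\le3Q_m^2/c^2$.

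\item \emph{Consequences of the margin condition.} If $|\tau|>4c$ and $|\Delta|\le|\tau|/2$, then $h=\operatorname{sign}(\tau)$. If $|\tau|>4c$ and $|\Delta|>|\tau|/2$, then $|\tau|\le\Delta^2/c$. Hence $|\tau|-\tau h\le2|\tau|\1\{|\tau|\le4c\}+2\Delta^2/c$. Integrating, and treating $\theta$ as the case $\Delta=0$, gives
\begin{equation}\label{eq:gap}
0\le T-J\lesssim b+\eta,\qquad0\le T-\theta\lesssim b.
\end{equation}
If $h\ne0$, then $|\tau|>c/2$ or $|\Delta|>c/2$. If $\omega\ne0$, then $c<|\widetilde\tau|<2c$, so $0<|\tau|<3c$ or $|\Delta|\ge c$. Therefore
\begin{equation}\label{eq:support}
\Pp_X(h\ne0)\le(2T+4\eta)/c,\qquad\Pp_X(\omega\ne0)\lesssim(b+\eta)/c.
\end{equation}

\item \emph{Orthogonality.} The function $f(t)=ts(t/c)$ has $|f''|\lesssim1/c$, and
\[
f(\widetilde\tau)+f'(\widetilde\tau)(\tau-\widetilde\tau)=\tau h+\omega(\tau-\widetilde\tau).
\]
Taylor's theorem gives $|J+\Gamma-\theta|\lesssim\eta$. Since $\omega$ is bounded, Cauchy--Schwarz and \eqref{eq:support} give $|\Gamma|\le C\sqrt{(b+\eta)\eta}\le b+C'\eta$. Thus $(|\Gamma|-b)_+\lesssim\eta$.

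\item \emph{The leading error.} Let $\varphi(j)=1-u/\max(j,u)$. Then $\lambda=\varphi(\widehat J)$, and $j\varphi(j)=(j-u)_+$ for all real $j$. Consequently,
\[
\lambda J-(\theta-2b)_+=\underbrace{(J-u)_+-(\theta-2b)_+}_{E_1}+\underbrace{J\{\varphi(\widehat J)-\varphi(J)\}}_{E_2}.
\]
Let $\widehat\Gamma_0$ denote $\widehat\Gamma$ before projection. Projection is a contraction, so Step~3 gives
\[
|E_1|\le|J+\Gamma-\theta|+(|\Gamma|-b)_++|\widehat\Gamma_0-\Gamma|\lesssim\eta+|\widehat\Gamma_0-\Gamma|.
\]
We have $\E_1\widehat\Gamma_0=\Gamma$, and $|\widetilde\tau|\le2$ where $\omega\ne0$. Assumption~\ref{ass:noise} and \eqref{eq:support} give $\E_1(\widehat\Gamma_0-\Gamma)^2\lesssim(b+\eta)/(cm)$. Since $\eta/(cm)\le\eta^2+b/(cm)$, we obtain $\E_1(E_1^2)\lesssim\eta^2+b/(cm)$.

\item \emph{The error from estimating $J$.} Let $J_b=\max(J,b)$. By \eqref{eq:gap}, $|J|\le T\lesssim J_b+\eta$. If $\eta>J_b$, then $|E_2|\le|J|\lesssim\eta$.

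Suppose instead that $\eta\le J_b$, so that $|J|\le T\lesssim J_b$. By \eqref{eq:support}, each block average defining $\widehat J$ has conditional mean $J$ and variance at most $v=CJ_b/(cm)$. Put $\delta=|\widehat J-J|$. Lemma~\ref{lem:median} gives $\E_1\delta^4\le3v^2$, and hence $\E_1\delta^2\le\sqrt3\,v$.

Let $y=\max(J,u)\ge J_b$ and $\widehat y=\max(\widehat J,u)\ge u$. Then $|\widehat y-y|\le\delta$, so $uy\le\widehat y(u+\delta)$. For every $u\in[b,3b]$ it follows that
\[
|\varphi(\widehat J)-\varphi(J)|=\frac u{\widehat y}\,\frac{|\widehat y-y|}{y}\le\frac{(3b+\delta)\delta}{J_b^2}.
\]
Therefore
\[
\E_1(E_2^2)\lesssim\frac{b^2v+v^2}{J_b^2}\lesssim\frac{b}{cm}+\frac1{(cm)^2}\lesssim\frac b{cm}.
\]

\item \emph{Averaging.} Steps 1, 4, and 5 give
\[
\E\{\lambda J-(\theta-2b)_+\}^2\lesssim Q_m^2/c^2+c^\kappa/m .
\]
This bounds the variance of one vote. By \eqref{eq:gap} and $c^\kappa/m\le b^2$, its expected regret is $\lesssim b+Q_m/c$. The regret $L_A$ is the mean of $k\ge n/(12m)$ independent copies of the regret of one vote, each in $[0,T]$. The two bounds follow, and the tail bound is Bernstein's inequality.\qedhere
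\end{enumerate}
\end{proof}

\section{Details and proofs for Section~\ref{sec:optimal}}\label{app:optimal}

\subsection{Attaining the frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(i)]
If $\alpha\le1/2$, take $m=\min\{\lfloor n/8\rfloor,\lceil r^{-1/a}\rceil\}\asymp r^{-1/a}$. By \eqref{eq:comparison}, $r_m\lesssim r$. Theorem~\ref{thm:clip} gives regret $\lesssim r$ and variance $\lesssim r^2m/n\asymp v_n(r)$.

If $\alpha>1/2$, put $c_*=n^{-(2\alpha-1)/(\kappa+2)}$ and take
\[
m=\lfloor n/6\rfloor,\qquad c=\max\bigl\{m^{-\alpha/(\kappa+2)},\ \min(r^{1/(\kappa+1)},c_*)\bigr\}.
\]
The conditions of Theorem~\ref{thm:debias} hold, and $c\asymp\min(r^{1/(\kappa+1)},c_*)$. Since $Q_m\lesssim c^{\kappa+2}$, regret is $\lesssim c^{\kappa+1}\lesssim r$. Since $c\lesssim c_*$, we have $c^\kappa/n\lesssim n^{-2\alpha}/c^2$. The variance is thus $\lesssim n^{-2\alpha}/c^2\asymp v_n(r)+f_n$.
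\end{proof}

\subsection{The hard design}

\paragraph{The learner.}
The covariate space is $\mathbb Z$, and $e=1/2$. A \emph{pattern} is a function $\zeta:\mathbb Z\to\{-1,0,1\}$ supported on finitely many positive integers. Fix a bijection between the negative integers and the pairs $(j,\zeta)$ with integer $j\ge0$. We call the corresponding covariate value a \emph{hint} of level $j$ that names $\zeta$.

The learner outputs zero if it sees no hint. Otherwise it selects an observed hint of lowest level, breaking ties by integer label. If that hint names $\zeta$, the output is $\widehat\epsilon\,\zeta$. Here $\widehat\epsilon$ is the mean of $\zeta(X_i)\widetilde Y_i$ over the units with $\zeta(X_i)\ne0$, or zero if there are none. This learner is symmetric and deterministic.

\paragraph{The populations.}
In every population, $Y(1)=U/2$ and $Y(0)=-U/2$, where $U\in\{-1,1\}$ has conditional mean $\tau(X)$. Thus $\widetilde Y=U$ and $W(G)=\E\{\tau(G-1/2)\}$. Fix an integer $d\ge0$ with $N=2^d\le n^\alpha$, and set
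\[
c=\tfrac14(Nn^{-\alpha})^{1/(\kappa+2)},\quad p=\frac{c^\kappa}4,\quad p_1=\frac{2^{-\kappa}}4,\quad K=4n^2,\quad q_j=\frac{2^{j/\alpha}}{8n}\ \ (0\le j\le d).
\]
Divide the \emph{types} $1,\dots,NK$ into $N$ groups of size $K$. For $\xi\in\{-1,1\}^{NK}$, let the pattern $\zeta_t$ equal $\xi$ on the first $t$ groups and zero elsewhere. We use two families.
\begin{enumerate}[label=(\Roman*)]
\item For some $t\in\{0,\dots,N\}$, we have $\tau=c\zeta_t$. Each type has mass $p/(NK)$. For $j\le d$, the hints of level $j$ have total mass $q_j$. The level-zero hint names $\zeta_t$. Each level-$j$ hint of positive mass names some $\zeta_{t'}$ with $t-2^j\le t'\le t$.
\item For some $(p',\epsilon)$ in $(\{p\}\times[c,\frac12])\cup([p,p_1]\times\{\frac12\})$, we have $\tau=\epsilon\zeta_N$. Each type has mass $p'/(NK)$. The hint $(j,\zeta_N)$ has mass $q_j$ for $j\le d$, and mass $q=p'(\epsilon-c)^2$ for $j=d+1$.
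\end{enumerate}
The remaining mass is placed at $X=0$. Since $\sum_jq_j\le2q_d\le1/4$ and $q\le1/16$, hints have total mass below $1/2$, and $X=0$ has mass above $1/4$.

\begin{lemma}[Membership]\label{lem:member}
Both families satisfy Assumptions~\ref{ass:bos} and~\ref{ass:noise} with $C_\tau=M=1$. They also satisfy $Q_m\le7m^{-\alpha}$ for every $m\ge1$.
\end{lemma}

\begin{proof}
Write $\epsilon=c$ in family (I). In both families, nonzero effects have magnitude $\epsilon$ and total mass at most $\epsilon^\kappa$. This gives the margin condition. We split $Q_m$ into the error on the support of the selected pattern and the error off that support.
\begin{enumerate}[leftmargin=*]
\item \emph{On the support.} Condition on which units are hints and on their values. This fixes $\zeta$ and the number $m'$ of other units. On the support of $\zeta$, of mass $p_\zeta$, we have $\tau=\epsilon\zeta$. Given that $i$ units fall there, $\E(\widehat\epsilon-\epsilon)^2\le2/(1+i)$.

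A $\operatorname{Binomial}(l,z)$ variable $Z$ has $\E(1+Z)^{-1}\le1/\{(l+1)z\}$. The count $i$ is binomial with $m'$ trials and success probability at least $p_\zeta$. So the conditional error $p_\zeta\E(\widehat\epsilon-\epsilon)^2$ is at most $2/(m'+1)$. Applying the same inequality to $m'$ bounds the expected error by $4/m$.

\item \emph{Off the support, family (I).} There is no error if level zero is observed. If the lowest observed level is $j+1$, then level $j$ is absent and at most $2^{j+1}$ groups are omitted. If no hint is observed, then level $d$ is absent and at most $2^d$ groups are omitted. Each group contributes $pc^2/N\le n^{-\alpha}/64$, and $2^jn^{-\alpha}\le8q_j^\alpha$. The expected error is at most
\begin{equation}\label{eq:omitted}
\sum_{j=0}^d2^{j+1}\frac{pc^2}N\ee^{-mq_j}\le\frac{m^{-\alpha}}4\sum_{j=0}^d(mq_j)^\alpha\ee^{-mq_j}\le m^{-\alpha}.
\end{equation}
For the last step, note that $y^\alpha\ee^{-y}\le\min(y^\alpha,y^{-\alpha})$ and that $(mq_j)^\alpha$ doubles with $j$.

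\item \emph{Off the support, family (II).} There is an error only if no hint is observed, and it equals $p'\epsilon^2$. On both segments, $p'\epsilon^2\le2pc^2+4q$. The expected error is thus at most $2pc^2\ee^{-mq_d}+4q\ee^{-mq}\le m^{-\alpha}+2/m$, by the last term of the sum in \eqref{eq:omitted}.\qedhere
\end{enumerate}
\end{proof}

\subsection{The lower bound}

The next lemma records two standard ways in which variance limits the movement of a mean.

\begin{lemma}[Change of mean]\label{lem:move}
Let $F$ be a bounded function of the sample.
\begin{enumerate}[label=(\roman*)]
\item If $\Pp(\mathcal E)\ge1/2$, then $|\E F-\E(F\mid\mathcal E)|\le\V(F)^{1/2}$.
\item Let $(P_z)_{z_0\le z\le z_1}$ be laws of one unit on a finite set. Suppose their probabilities are continuously differentiable in $z$ and positive for $z_0<z<z_1$. If $I(z)$ is the Fisher information, then $|\E_{z_1}F-\E_{z_0}F|\le\int_{z_0}^{z_1}\{nI(z)\V_z(F)\}^{1/2}\dd z$.
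\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E(F\mid\mathcal E)-\E F=\operatorname{Cov}(F,\1_{\mathcal E})/\Pp(\mathcal E)$. Also, the derivative of $\E_zF$ is the covariance of $F$ with the score of the sample. Apply Cauchy--Schwarz in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(ii)]
Averaging a randomized algorithm over its seed preserves regret and does not raise variance. We may therefore take $A$ to be deterministic. Write $\sigma=\overline V(A)^{1/2}$, and let $\E_\xi$ average over uniform signs $\xi$.
\begin{enumerate}[leftmargin=*]
\item \emph{A path through family (I).} Start with $\tau=0$ and all hints naming $\zeta_0$. Stage $t=1,\dots,N$ has two parts. First, change $\tau$ to $c\zeta_t$ and, at the same time, replace the level-zero hint by $(0,\zeta_t)$. Second, for each $1\le j\le d$ such that $2^j$ divides $t$, move the mass $q_j$ continuously from $(j,\zeta_{t-2^j})$ to $(j,\zeta_t)$.

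The whole path lies in family (I). By Lemma~\ref{lem:member}, welfare variance is at most $\sigma^2$ along it. At the end, every hint names $\zeta_N$.

\item \emph{The first part of a stage.} Let $P$ and $P'$ be the populations before and after the change, with welfare functions $W$ and $W'$. The population $P$ does not depend on the signs in group $t$, and
\[
W'(G)=W(G)+\frac{pc}{NK}\sum_{x\text{ in group }t}\xi(x)\{G(x)-\tfrac12\}.
\]
Let $\mathcal E$ be the event that the sample has no level-zero hint and no repeated type. Its probability is the same under $P$ and $P'$, does not depend on $\xi$, and is at least $1-nq_0-n^2/K\ge1/2$.

On $\mathcal E$, the likelihood ratio of $P'$ to $P$ is the product of $1+c\,\xi(X_i)U_i$ over the units in group $t$. No type is repeated, so this ratio averages to one over the signs in that group. Its product with $\xi(x)$ averages to zero for every unobserved type $x$ in the group. At most $n$ types are observed. Hence
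\begin{equation}\label{eq:hidden}
\E_\xi\E_{P'}[W'\{A(S)\}\mid\mathcal E]\le\E_\xi\E_P[W\{A(S)\}\mid\mathcal E]+\frac{npc}{2NK}.
\end{equation}
Apply Lemma~\ref{lem:move}(i) under $P$ and under $P'$, for each $\xi$. Since $n/K\le1/4$, the $\xi$-averaged expected welfare rises by at most $2\sigma+pc/(8N)$.

\item \emph{The regret bound.} Take $d=0$. In the only stage, $W=0$, and the oracle welfare under $P'$ is $pc/2$. Regret is nonnegative, so \eqref{eq:hidden} gives $\overline R(A)\ge\frac12(pc/2-pc/8)\asymp n^{-a}$.

\item \emph{The second part of a stage.} Return to general $d$. Give the old and new hints masses $q_j\cos^2z$ and $q_j\sin^2z$ for $z\in[0,\pi/2]$. The Fisher information is $4q_j$. The welfare function stays fixed, because hints have no treatment effect. By Lemma~\ref{lem:move}(ii), expected welfare changes by at most $\pi\sigma\sqrt{nq_j}\le2\sigma2^{j/(2\alpha)}$.

\item \emph{Summing along the path.} Level $j$ is moved $2^{d-j}$ times, and welfare starts at zero. So for some $\xi$, the final expected welfare is at most $2\sigma\Lambda+pc/8$, where
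\[
\Lambda=\sum_{j=0}^d2^{d-j+j/(2\alpha)}\asymp
\begin{cases}N^{1/(2\alpha)},&\alpha<1/2,\\N(d+1),&\alpha=1/2,\\N,&\alpha>1/2.\end{cases}
\]
Fix this $\xi$, and define the statistic $F=(NK)^{-1}\sum_{x=1}^{NK}\xi(x)\{2A(S)(x)-1\}$. In family (II), welfare is $p'\epsilon F/2$ and regret is $p'\epsilon(1-F)/2$. The path ends at the member $(p,c)$ of that family, so
\begin{equation}\label{eq:end}
\E_{p,c}F\le\frac14+\frac{4\sigma\Lambda}{pc}.
\end{equation}

\item \emph{The tradeoff.} Suppose $\overline R(A)\le r$ with $r\in[n^{-a},r_0]$. Choose the least admissible $d$ with $c^{\kappa+1}\ge16r$. It exists because the largest admissible $d$ has $c\ge1/8$. It is positive because $d=0$ gives $c^{\kappa+1}\le n^{-a}$. Hence $c^{\kappa+1}\le32r$, and $N\asymp n^\alpha r^{\alpha/a}$.

Since $r\le pc/4$, the regret constraint forces $\E_{p,c}F\ge1/2$. By \eqref{eq:end}, $\sigma\ge pc/(16\Lambda)\gtrsim r/\Lambda$. Substituting for $\Lambda$ gives $\sigma^2\gtrsim v_n(r)$ if $\alpha\ne1/2$, and $\sigma^2\gtrsim v_n(r)/\log^2n$ if $\alpha=1/2$.

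\item \emph{The floor.} Let $\alpha>1/2$, and now take the largest $d$ with $2^d\le n^{1-\alpha}$. Then $c^{\kappa+2}\asymp n^{1-2\alpha}$, so $p/n\asymp f_n$ and $\Lambda/(pc)\asymp\sqrt{n/p}$. Continue from $(p,c)$ through family (II), where $\V(F)^{1/2}\le2\sigma/(p'\epsilon)$.

First raise $\epsilon$ from $c$ to $1/2$. The outcomes, the extra hint, and the point $X=0$ contribute Fisher information at most $4p/3$, $4p$, and $4p^2$. The total is at most $7p$. By Lemma~\ref{lem:move}(ii), $\E F$ changes by at most $2\sigma\sqrt{7n/p}\,\log\{1/(2c)\}$.

Next raise $p'$ from $p$ to $p_1$. The types, the extra hint, and the point $X=0$ contribute at most $1/p'$, $1/(4p')$, and $25/4$. The total is at most $3/p'$. So $\E F$ changes by at most $\int_p^{p_1}4\sigma\sqrt{3n}\,z^{-3/2}\dd z\le8\sigma\sqrt{3n/p}$.

At $(p_1,1/2)$, expected regret is at most $r_0\le p_1/8$, which forces $\E F\ge1/2$. Combining the two changes with \eqref{eq:end} gives $1\lesssim\sigma\sqrt{n/p}\,\log n$. Hence $\sigma^2\gtrsim f_n/\log^2n$. Together with Step~6, this proves the theorem.\qedhere
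\end{enumerate}
\end{proof}

\subsection{Minimax risk-aware regret}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The function $v_n$ is decreasing, since $a<1/2$ when $\alpha\le1/2$. For $\rho>0$, the equation $r=\rho v_n(r)$ has solution $r_\rho=(\rho/n)^{a/(1-a)}$ if $\alpha\le1/2$, and $r_\rho=(\rho n^{-2\alpha})^{(\kappa+1)/(\kappa+3)}$ otherwise. For $\rho=0$ we use the value zero.

For the upper bound, apply Theorem~\ref{thm:frontier}(i) with $r=\max(n^{-a},r_\rho)$ when this is at most one. The constant policy $1/2$ has regret at most $M/2$ and no variance, which supplies the cap at one.

For the lower bound, fix an algorithm in the hard design and let $r=\max\{\overline R(A),n^{-a}\}\lesssim\overline R(A)$. Its worst-case risk-aware regret is at least $\max\{\overline R(A),\rho\overline V(A)\}$. If $r>r_0$, this is $\gtrsim1$. Otherwise apply Theorem~\ref{thm:frontier}(ii) and note that $r+\rho v_n(r)\ge\max(n^{-a},r_\rho)$. This gives the bound with the logarithm.

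When $\alpha\ne1/2$, the logarithm affects only the term $\rho f_n$. That term is zero for $\alpha<1/2$. For $\alpha>1/2$, it is at most $r_\rho$ whenever $\rho\le n^{(\kappa+3-2\alpha)/(\kappa+2)}$.
\end{proof}

\end{document}
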